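# Monotone, sublevel-invariant policy updates have no worst-case convergence rate for a class of nonlinear optimal control problems

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we prove a lower bound for all methods that share two guarantees of invariantly admissible policy iteration (PI): on nested regions, each new policy leaves every sublevel set of the preceding value function invariant, and the value functions do not increase. The bound applies to each smooth input-affine problem with quadratic input cost and smooth optimal value function in which, near some state where the input acts, a scalar output moves at a nonzero rate that does not depend on the input.

Given $N$, $\eta$ and $\varepsilon$, we construct a smooth initial policy whose value error is at most $\eta$. After any $N$ such updates, the error is still at least $(1-\varepsilon)\eta$ at all retained points of a set with nonempty interior. The policy depends on $N$ and $\varepsilon$, but the set does not. The bound survives violations of the guarantees of order $\varepsilon\eta/(N^2\ln(2N/\varepsilon))$, whereas violations of size $\eta/N$ let switching policies reach the optimum in $N$ updates. Finally, for stabilizable linear quadratic problems with positive definite weights and $0<\operatorname{rank}B<n$, we give one smooth initial policy whose worst cost ratio on $\mathbb R^n$ is never reduced by updates that keep the guarantees globally.

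## 1. Introduction

Optimal feedback laws for nonlinear systems are obtained from the Hamilton–Jacobi–Bellman (HJB) equation, which can seldom be solved in closed form. Policy iteration (PI) replaces it by a sequence of linear equations [1–3]. Its appeal for control is that the intermediate policies are themselves usable controllers.

Lee, Park and Choi [4] made this precise on bounded regions. Their Theorem 2 gives two guarantees for each update. Every compact sublevel set of the current value function in the admissible region is invariant under the next policy, and the value does not increase there. Their Theorem 5 gives conditions for uniform convergence, without a rate. Ehring, Azmi and Haasdonk [5] later studied regularity and convergence on such nested sublevel sets.

Rates are known in neighboring settings. For linear quadratic regulation (LQR) with a linear initial policy, convergence is quadratic [6]. Error bounds are available in discrete time [7, 8]. In continuous time, convergence estimates have been obtained with diffusion [9, 10] and after discretization with artificial viscosity [11, 12]. The lower bounds in [13, 14] concern specific update rules on finite decision processes of growing size.

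These results suggest adding a rate to [4], if necessary by replacing the greedy step with a better one that keeps the two guarantees. We show that no rate depending only on the problem and the initial value error can be obtained in this way. Our assumptions are smoothness of the data and of the optimal value function, and the existence of a moving output whose derivative does not involve the input, near a state where the input acts. For each such problem and each $N$, *the worst-case factor by which $N$ updates reduce the error is one*, unless the affected states are discarded from the region. This holds even for a method that knows the optimal policy. To our knowledge, no lower bound of this kind has appeared before.

The proof alters the optimal policy in a thin layer, so that invariance of the sublevel sets forces each policy to repeat the detour of its predecessor. It uses the classical completion of squares and the quadratic Hopf–Lax kernel [15]. We then bound the tolerance in the guarantees that is needed to remove the obstruction. Finally, we apply the result to the example of [4] and to LQR.

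## 2. Notations and mathematical terminology

The Euclidean norm is $\|\cdot\|$, and *smooth* means $\mathcal C^\infty$. The main symbols are as follows.

- $\phi(t;x,\mu)$: the closed-loop trajectory from $x$ under the policy $\mu$;
- $V^\mu$: the value function of $\mu$;
- $V^*$, $\mu^*$: the optimal value function and policy;
- $E^\mu=V^\mu-V^*$: the value error;
- $\mu_i$, $\Omega_i$: the policy and the region after $i$ updates.

**Terminology.** A *policy* is a state feedback together with locally absolutely continuous closed-loop trajectories that have the semigroup property. Locally Lipschitz feedbacks qualify. All initial policies constructed below are smooth, while later policies need not be continuous.

## 3. Preliminaries: safe sequences and the optimal control problem

Consider the system and the cost

$$
\dot x=f(x)+g(x)u,\qquad \int_0^\infty r(x,u)\,dt,\qquad r(x,u)=Q(x)+u^TRu, \tag{1}
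$$

on an open set $\mathcal D\subseteq\mathbb R^n$ containing the origin. Here $f(0)=0$, the function $Q$ is continuous and positive definite, and $R$ is symmetric positive definite.

**Assumption 1.** The maps $f$ and $g$ are smooth. The HJB equation
$$Q+\nabla V^{*T}f-\tfrac14\nabla V^{*T}gR^{-1}g^T\nabla V^*=0$$
has a smooth positive definite solution $V^*$ on $\mathcal D$. For some $c>0$, the set $\bar\Omega=\{x\in\mathcal D:V^*(x)\le c\}$ is compact.

**Definition 1** (Admissibility [4]). A policy is *admissible* on $\Omega$ if the origin is stable and every trajectory from $\Omega$ stays in $\mathcal D$, tends to the origin and has finite cost. It is *invariantly admissible* if these trajectories also stay in $\Omega$.

Put $\mu^*=-\frac12R^{-1}g^T\nabla V^*$ and $v=R^{1/2}(u-\mu^*(x))$. Completing the square gives, along every trajectory and for every admissible $\mu$,

$$
\frac{d}{dt}V^*=-r+\|v\|^2,\qquad E^\mu(x)=\int_0^\infty\|v\|^2\,dt. \tag{2}
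$$

**Definition 2** (Safe sequence). Let $\Omega_N\subseteq\dots\subseteq\Omega_0$. Suppose that $\mu_0$ is admissible on $\Omega_0$ and that $\mu_i$ is invariantly admissible on $\Omega_i$ for $i\ge1$. The sequence is *$\delta$-safe* if, for $0\le i<N$, $x\in\Omega_{i+1}$ and $t\ge0$,

$$
V^{\mu_i}(\phi(t;x,\mu_{i+1}))\le V^{\mu_i}(x)+\delta,\qquad V^{\mu_{i+1}}(x)\le V^{\mu_0}(x)+\delta. \tag{3}
$$

It is an *improvement sequence* if, for $0\le i<N$, the function $V^{\mu_i}$ is $\mathcal C^1$ and

$$
(\nabla V^{\mu_i})^T(f+g\mu_{i+1})+r(x,\mu_{i+1})\le0\quad\text{on }\Omega_{i+1}. \tag{4}
$$

**Remark 1.** For $\delta=0$, the first inequality in (3) expresses invariance of *all* sublevel sets in the region. We do not consider methods that keep only one level invariant. The second inequality is weaker than monotonicity of the values.

Integrating (4) shows that improvement sequences are $0$-safe. They include the PI of [4] with nested regions. They also include all relaxations $\mu_{i+1}=\mu_i+\gamma_i(x)(\mu_i^+-\mu_i)$ with $0\le\gamma_i\le2$, where $\mu_i^+$ is the greedy policy.

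**Assumption 2.** There are a point $\bar x$ with $V^*(\bar x)<c$ and $g(\bar x)\ne0$, and a smooth function $\sigma$ near $\bar x$, such that
$$\nabla\sigma^Tg\equiv0,\qquad \nabla\sigma(\bar x)^Tf(\bar x)\ne0 .$$

**Remark 2.** For a single input, such a $\sigma$ exists wherever $f$ and $g$ are linearly independent, as one sees by rectifying $g$. For a force-actuated mechanical system, one can take a position coordinate with nonzero velocity. Some assumption is necessary. If $n=1$, every value function decreases toward the origin, so the single update $\mu_1=\mu^*$ is $0$-safe.

Assumptions 1 and 2 are in force throughout Sections 3 and 4. The next lemma uses $\sigma$ as a clock.

**Lemma 1.** *Let $\mathcal N$ be a neighborhood of $\bar x$. After shifting $\sigma$ and possibly reversing its sign, there are smooth coordinates $(\sigma,p)\in\mathbb R\times\mathbb R^{n-1}$ centered at $\bar x$ and a cylinder*
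$$\mathcal Z=\{|\sigma|\le\sigma_0,\ \|p\|\le7d\}\subset\mathcal N\cap\{V^*<c\}$$
*with the following properties.*

1. *On $\mathcal Z$, the system reads $\dot\sigma=\omega(x)>0$, $\dot p=D(x)v$.*
2. *The first row $b^T$ of $D$ does not vanish, and $\|b\|^2=\omega$ where $\sigma=0$.*
3. *The maximum of $V^*$ on the face $\sigma=\sigma_0$ is less than its minimum on the section $\sigma=0$.*

*Proof.* Write $\dot x=F+Gv$, with $F=f+g\mu^*$ and $G=gR^{-1/2}$. Arrange that $\sigma(\bar x)=0$ and $\omega=\nabla\sigma^Tf>0$. Then $F$ is transversal to $S=\{\sigma=0\}$, and the columns of $G$ are tangent to $S$.

On $S$, consider the equation $\|G^T\nabla p_1\|^2=\omega$. Since $G(\bar x)\neq0$, some covector $\pi$ satisfies $\|G^T\pi\|^2=\omega$ at $\bar x$. Its characteristic direction $GG^T\pi$ is transversal to $\ker\pi$. The local existence theorem for noncharacteristic first-order equations [15, §3.2] therefore gives a smooth solution with $p_1(\bar x)=0$.

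Complete $p_1$ to coordinates $p$ on $S$, and extend them as constants along the flow of $F$. This gives the first two properties near $\bar x$. Fix a small $\sigma_0$. Since $V^*$ decreases strictly along the optimal trajectory $p=0$, the third property holds for small $d$. ∎

## 4. Initial policies that resist improvement: the lower bound

In a thin layer, the initial policy will drift across the optimal flow along a family of parallel lines. Each line carries a string of parabolic funnels. Inside a funnel, the initial policy uses nearly the least energy needed to reach the tip.

A policy that respects the sublevel sets must also pass near the tip. It therefore inherits nearly the same value function, except close to the tip and the wall. We leave enough room for this argument to be repeated $N$ times.

### 4.1. Construction of the initial policy

Fix $N\ge1$, $\eta>0$ and $0<\varepsilon<1$. Set

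$$
\begin{gathered}
M=6N+4,\qquad M_i=M-6i,\qquad P=5\sqrt M,\\
K_0=600N^2/\varepsilon,\qquad K=\lceil2K_0\ln K_0\rceil,\qquad \lambda=K^{-3},\\
s_i=\lambda^{N+1-i}\ \ (-1\le i\le N),\qquad \rho=s_{-1},\\
\Lambda=2M\bigl(1+\ln(2/\rho)\bigr),\qquad h=\frac{\eta}{K+2\Lambda}.
\end{gathered}
$$

We have $\Lambda\le200N^2\ln K$, $K\le K_0^2$ and $\ln K_0\le10\ln(2N/\varepsilon)$. Hence

$$
100M\le\Lambda\le\frac{\varepsilon K}{3},\qquad h\ge\delta_N:=\frac{10^{-5}\varepsilon\eta}{N^2\ln(2N/\varepsilon)}. \tag{5}
$$

For a small $T>0$, chosen below, introduce

$$
\tau=\sigma/T,\qquad y=p_1/\sqrt{hT},\qquad \mathcal L=\mathcal Z\cap\{-1\le\tau\le K+1\}.
$$

Every trajectory in the layer $\mathcal L$ can be parametrized by $\tau$, and a prime denotes $d/d\tau$. The *scaled cost* of an arc is
$$\frac1h\int\|v\|^2dt=\int\ell\,d\tau,\qquad \ell=\frac{T\|v\|^2}{h\omega}.$$
An arc in $\mathcal L$ is *cheap* if its scaled cost is at most $2K$. We also write $e_i=E^{\mu_i}/h$.

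With $\theta=\omega/\|b\|^2$, Lemma 1 gives

$$
\theta\,y'^2\le\ell,\qquad \|p'\|\le C\sqrt{hT\ell}, \tag{6}
$$

where $C$ depends only on the system and the cylinder. The first inequality is an equality when $v$ is parallel to $b$.

For $j=1,\dots,K$, call the interval $j-1\le\tau<j$ *stage $j$*, and put $s=j-\tau$ there. The *lines* are the sets $y-\tau=kP$, $k\in\mathbb Z$. Let $\xi=y-\tau-kP$ be the offset from the nearest line.

Choose smooth cutoff functions with values in $[0,1]$ as follows:

- $\zeta(s)=1$ on $[\rho,1-\rho]$, with support in $[\rho/2,1-\rho/2]$;
- $\beta=1$ on $(-\infty,3]$ and $\beta=0$ on $[4,\infty)$;
- $\alpha(\tau)=1$ on $[0,K]$, with support in $[-\frac12,K+\frac12]$;
- $\chi_1(p)=1$ for $\|p\|\le6d$, with support in $\|p\|<7d$;
- $\chi_2(p)=1$ for $\|p\|\le4d$, with support in $\|p\|<5d$.

Define

$$
\psi=-\zeta(s)\,\beta\!\left(\frac{\xi^2}{Ms}\right)\frac{\xi}{s},\qquad \Psi=\chi_1\alpha+\chi_2\psi,
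$$

with $\psi=0$ outside the stages. The function $\psi$ is smooth, since it vanishes near integer $\tau$ and for $|\xi|\ge2\sqrt M$. It satisfies

$$
\xi\psi\le0,\qquad |\psi|\le\min\left\{\frac{2|\xi|}{\rho},\frac{4M}{|\xi|}\right\}. \tag{7}
$$

The initial policy is

$$
\mu_0=\mu^*+\sqrt{\frac hT}\;\theta\,\Psi\,R^{-1/2}b\quad\text{in }\mathcal L,\qquad \mu_0=\mu^*\quad\text{elsewhere}. \tag{8}
$$

Along its trajectories in $\mathcal L$, we have $y'=\Psi$ and $\ell=\theta\Psi^2$.

Take $T$ so small that the following conditions hold.

- **(T1)** $(K+1)T<\sigma_0$, $|\theta-1|\le\lambda$ on $\mathcal L$, and $V^*<\min_{\mathcal L}V^*$ on the face $\sigma=\sigma_0$.
- **(T2)** Along every cheap arc, and every arc of $\mu_0$ in $\mathcal L$, the coordinate $p$ moves by less than $d/N$.
- **(T3)** Along every cheap arc, $V^*$ varies by at most $h$.

Condition (T1) is possible by Lemma 1. The scaled costs in (T2) and (T3) are bounded independently of $h$ and $T$. By (6) and the Cauchy–Schwarz inequality, $p$ moves by $O(\sqrt{hT})$ on these arcs, while $\sigma$ moves by $O(T)$. Thus (T2) and (T3) also hold for small $T$.

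### 4.2. Admissibility and cost of the initial policy

The following identity will be used repeatedly. When $\xi$ is measured from a fixed line,

$$
y'^2=1+2\xi'+\xi'^2. \tag{9}
$$

**Lemma 2.** *The policy $\mu_0$ is smooth and invariantly admissible on $\bar\Omega$. Its value function is smooth, and $0\le E^{\mu_0}\le\eta$.*

*Proof.* The perturbation in (8) is smooth and is supported in the interior of $\mathcal L$, which does not contain the origin. A trajectory that meets $\mathcal L$ stays in $\mathcal Z$ until $\sigma=\sigma_0$, because $\dot p=0$ near $\|p\|=7d$. By (T1), it then follows $\mu^*$ and never returns to $\mathcal L$. This proves invariant admissibility. Locally in the initial state, (2) is an integral over a fixed finite time, so $V^{\mu_0}$ is smooth.

Consider the passage through $\mathcal L$. If $\chi_2$ vanishes along it, then $\int y'^2\le K+1$. Otherwise $\chi_1=1$ along it, by (T2). In that case $\xi'=\chi_2\psi$ for $0\le\tau\le K$, so $|\xi|$ is nonincreasing through all the stages. Changing variables and using (7), we obtain
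$$
\int\xi'^2\,d\tau\le\int_0^{2\sqrt M}\min\left\{\frac{2z}{\rho},\frac{4M}{z}\right\}dz=\Lambda .
$$
The two ramps of $\alpha$ contribute at most $1$ to $\int y'^2$. Therefore (9) and (5) give
$$
e_0\le(1+\lambda)(K+P+\Lambda+1)\le K+2\Lambda=\eta/h. \qquad ∎
$$

In stage $j$, define

$$
q=\frac{(s-\xi)^2}{s},\qquad U=K-j+q=K-\tau-2\xi+\frac{\xi^2}{s}.
$$

Here $q$ is the least value of $\int y'^2$ needed to meet the line at $\tau=j$. For $0\le i\le N$, let

$$
\mathcal F_i=\bigl\{0\le\tau<K,\quad s\ge s_i,\quad q\le M_i,\quad \|p\|\le(3-i/N)d\bigr\}.
$$

These unions of funnels decrease with $i$. Since $M\ge10$,

$$
q\le M\quad\Longrightarrow\quad |\xi|\le\sqrt{Ms}+s\le\sqrt{2Ms}\quad\text{and}\quad U\le2K. \tag{10}
$$

In particular, the funnels of different lines are disjoint.

**Lemma 3.** *Let $x\in\mathcal F_0$. Then $e_0(x)\le U(x)+1$. Moreover, the $\mu_0$-trajectory from $x$ satisfies $|\xi|\le\sqrt{2M\rho}$ from the moment $s=\rho$ of its first stage until $\tau=K$.*

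*Proof.* Denote the initial coordinates by $\tau_x,s_x,\xi_x$. By (T2), $\chi_1=\chi_2=1$ along the trajectory. Put $\hat s=\min\{s_x,1-\rho\}$ and $w=|\xi_x|/\hat s$.

Until $s=\hat s$, we have $|\xi|\le|\xi_x|\le ws$. At that moment $\xi^2/s\le3M$, by (10). From then until $s=\rho$, the solution has $\xi$ proportional to $s$, since $\zeta=\beta=1$ along this curve. Thus $|\xi|\le ws$ and $|\xi'|\le w$ until $s=\rho$.

Afterward $|\xi|\le w\rho$. Since $\rho\le\lambda s_x$, (10) gives $(w\rho)^2\le4M\lambda\rho$. This proves the second assertion, and also shows that $w\rho\le\lambda$.

By (7), the entire remaining motion contributes at most $\int_0^{w\rho}(2z/\rho)\,dz=w^2\rho$ to $\int\xi'^2$. Hence
$$
\int_{\tau_x}^K\xi'^2\,d\tau\le w^2(s_x+\rho)\le(1+2\lambda)\frac{\xi_x^2}{s_x}\le\frac{\xi_x^2}{s_x}+4M\lambda .
$$
Using (9) and adding the final ramp, we find
$$
e_0(x)\le(1+\lambda)\bigl(U(x)+(4M+2)\lambda+\tfrac12\bigr)\le U(x)+1. \qquad ∎
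$$

### 4.3. Persistence of the error

Let $\Sigma=\{\sigma=0,\ \|p\|\le d\}$. The next lemma is the main step.

**Lemma 4.** *Let the regions be nested and the policies admissible as in Definition 2, with $\mu_0$ given by (8). Suppose that, for $1\le i\le N$, every cheap arc of $\mu_i$ in $\Omega_i$ from $a$ to $\tilde a$ satisfies*

$$
e_{i-1}(\tilde a)\le e_0(a)+3. \tag{11}
$$

*Then $E^{\mu_N}\ge(1-\varepsilon)\eta$ on $\Sigma\cap\Omega_N$.*

*Proof.* On a cheap arc, $\int y'^2\le3K$. Consequently, over a $\tau$-interval of length at most $\lambda$, the change of $y-\tau$ is at most

$$
\sqrt{3K\lambda}+\lambda\le 2/K. \tag{12}
$$

We prove two statements for $i=0,\dots,N$.

- **(A$_i$)** Let $x\in\mathcal F_i\cap\Omega_i$ and $e_i(x)\le2K$. Measure $\xi$ from the line nearest to $x$. Then the $\mu_i$-trajectory from $x$ has $|\xi|\le\sqrt{2Ms_{i-1}}$ at the moment $s=s_{i-1}$ of its first stage and of every later stage.
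- **(B$_i$)** $e_i\ge U-1$ on $\mathcal F_i\cap\Omega_i$.

By (T2), the trajectory in (A$_i$) stays in $\mathcal L$ until $\tau=K$. Statement (A$_0$) follows from Lemma 3.

*Step 1: (A$_i$) implies (B$_i$).* By (10), we may assume $e_i(x)\le2K$. Put $\Delta=\sqrt{2Ms_{i-1}}$, and note that $s_{i-1}\le\lambda s_x$. On the first stage, up to $s=s_{i-1}$, the Cauchy–Schwarz inequality and (10) give
$$
\int\xi'^2\,d\tau\ge\frac{\xi_x^2-2|\xi_x|\Delta}{s_x}\ge\frac{\xi_x^2}{s_x}-4M\sqrt\lambda .
$$
Now integrate (9) up to $\tau=K-s_{i-1}$, where again $|\xi|\le\Delta$. By (5),
$$
\int y'^2\,d\tau\ge U(x)-s_{i-1}-2\Delta-4M\sqrt\lambda\ge U(x)-\tfrac12 .
$$
Equations (2) and (6) yield $e_i(x)\ge(1-\lambda)(U(x)-\frac12)\ge U(x)-1$.

*Step 2: (B$_{i-1}$) implies (A$_i$).* The trajectory stays in $\Omega_i\subseteq\Omega_{i-1}$. By (T2), it satisfies the bound on $p$ in the definition of $\mathcal F_{i-1}$ until $\tau=K$.

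Let $a$ be any of its points with $s\ge s_i$ and $q\le M_i$. Then $a\in\mathcal F_0$. Suppose that, in the same stage, $q$ reaches $M_{i-1}$ at a later point $\tilde a$ with $s\ge s_{i-1}$. Then $\tilde a\in\mathcal F_{i-1}$. Applying (B$_{i-1}$), (11) and Lemma 3 in turn gives
$$
U(\tilde a)\le e_{i-1}(\tilde a)+1\le e_0(a)+4\le U(a)+5 .
$$
Since $U-q$ is constant in a stage, this says $M_{i-1}\le M_i+5$, which is false.

Thus $q<M_{i-1}$ up to $s=s_{i-1}$, and (10) gives the required bound in this stage. By (12), $|\xi|\le1$ when the stage ends. The next stage therefore begins with $s=1$ and $q=(1-\xi)^2\le4\le M_i$. Starting with $a=x$ and repeating the argument proves (A$_i$).

*Step 3: trajectories from $\Sigma$.* Let $x\in\Sigma\cap\Omega_N$. We claim that $e_N(x)\ge K-\Lambda$, and may assume $e_N(x)\le2K$. Then $\|p\|\le2d$ until $\tau=K$.

If the trajectory meets no line for $0\le\tau\le K$, then $y-\tau$ changes by less than $P$. Otherwise, consider the first line that it meets, and measure $\xi$ from that line.

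- If the meeting occurs with $s\ge s_N$, then $q=s\le1$, so the point lies in $\mathcal F_N$.
- If not, (12) gives $|\xi|\le1$ at the next integer value of $\tau$. Either that value is $K$, or the point lies in $\mathcal F_N$.

In both cases, (A$_N$) and (12) give $|\xi|\le1$ at $\tau=K$.

Hence the net change of $y-\tau$ over $[0,K]$ is always at most $P+1$ in absolute value. By (9),
$$
e_N(x)\ge(1-\lambda)(K-2P-2)\ge K-\Lambda .
$$
Finally, (5) gives $h(K-\Lambda)\ge(1-3\Lambda/K)\eta\ge(1-\varepsilon)\eta$. ∎

We can now state the main result.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. Let $\mathcal N$ be a neighborhood of $\bar x$, and let $\eta>0$. There is a compact set $\mathcal W\subset\mathcal N$, containing $\bar x$ and having nonempty interior, with the following property. For every $N\ge1$ and $0<\varepsilon<1$, there is a smooth policy $\mu_0$ such that:*

1. *$\mu_0$ is invariantly admissible on $\bar\Omega$ and equals $\mu^*$ outside $\mathcal N$;*
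2. *$V^{\mu_0}$ is smooth and $0\le V^{\mu_0}-V^*\le\eta$;*
3. *with $\delta_N$ as in (5), every $\delta_N$-safe sequence of $N$ updates from $\mu_0$ satisfies*

$$
V^{\mu_N}(x)-V^*(x)\ge(1-\varepsilon)\eta\qquad\text{for all }x\in\mathcal W\cap\Omega_N. \tag{13}
$$

*If (13) is required only for improvement sequences and $\eta\le1$, then $\mu_0$ can also be chosen with $\sup\|\mu_0-\mu^*\|\le C_{N,\varepsilon}\sqrt\eta$, where $C_{N,\varepsilon}$ is independent of $\eta$.*

*Proof.* Take $\mu_0$ from (8). Lemma 2 gives the first two statements.

Along a cheap arc of $\mu_i$ from $a$ to $\tilde a$, (3) and (5) give
$$V^{\mu_{i-1}}(\tilde a)\le V^{\mu_{i-1}}(a)+h\le V^{\mu_0}(a)+2h.$$
Together with (T3), this is (11). Lemma 4 therefore gives the bound in (13) on $\Sigma\cap\Omega_N$.

Let $\mathcal W=\{-\sigma_1\le\sigma\le0,\ \|p\|\le d/2\}$, where $0<\sigma_1<\sigma_0$ satisfies
$$
\max_{\mathcal Z}\|D\|\,\sqrt{\eta\sigma_1/\min_{\mathcal Z}\omega}<d/2 .
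$$
This set is independent of $N$ and $\varepsilon$. By the Cauchy–Schwarz inequality, a trajectory from $\mathcal W$ with $\int\|v\|^2dt\le\eta$ passes through $\Sigma$. Since $\Omega_N$ is invariant and $E^{\mu_N}$ does not increase along $\mu_N$-trajectories, (13) follows.

For an improvement sequence, (2) and (4) show that $E^{\mu_{i-1}}$ does not increase along $\mu_i$-trajectories. Hence $e_{i-1}(\tilde a)\le e_{i-1}(a)\le e_0(a)$, and (T3) is not needed. One value of $T$ satisfies (T1) and (T2) for all $\eta\le1$. With that value, (8) gives the last assertion. ∎

**Remark 3.** The theorem excludes a rate that is uniform in the initial policy. It makes no claim of nonconvergence on $\bar\Omega$ from a fixed initial policy, and our policies become steep as $N$ grows. For fixed $\eta$ and $\varepsilon$, one can take $1/T$ and the derivative of $\zeta$ polynomial in $1/\rho$. This gives $\|\mu_0-\mu^*\|_{\mathcal C^1}\le\exp(CN\ln 2N)$.

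### 4.4. Tolerance needed for a rate

Theorem 1 allows a tolerance of order $\eta/(N^2\ln 2N)$ for fixed $\varepsilon$. The next result shows that this cannot be raised to $\eta/N$.

**Proposition 1.** *Let $\mu_0$ be any invariantly admissible policy on $\bar\Omega$ whose error is continuous and at most $\eta$. For each $N\ge1$, there is an $(\eta/N)$-safe sequence from $\mu_0$ with $\Omega_i=\bar\Omega$ and $\mu_N=\mu^*$. The intermediate policies may be discontinuous.*

*Proof.* Put $\eta_i=(1-i/N)\eta$. For $0<i<N$, let $\mu_i=\mu^*$ where $E^{\mu_0}>\eta_i$, and let $\mu_i=\mu_0$ elsewhere. The error $E^{\mu_0}$ vanishes at the origin and does not increase along $\mu_0$-trajectories. Each trajectory therefore switches at most once, and
$$E^{\mu_i}=\min\{E^{\mu_0},\eta_i\}.$$
This formula also holds for $i=0$ and $i=N$, so the values are nonincreasing in $i$.

While a trajectory of $\mu_{i+1}$ follows $\mu^*$, the function $V^*$ decreases and $E^{\mu_i}$ stays in $[\eta_{i+1},\eta_i]$. After the switch, $V^{\mu_i}=V^{\mu_0}$ decreases. Thus (3) holds with $\delta=\eta/N$. ∎

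## 5. Examples

First, consider the system simulated in [4]:
$$
\dot x_1=-x_1+x_2,\qquad \dot x_2=-\tfrac12(x_1+x_2)+\tfrac12x_2\sin^2x_1+u\sin x_1 .
$$
Its cost is $r=\|x\|^2+u^2$, and $V^*=\frac12x_1^2+x_2^2$. Assumptions 1 and 2 hold with $c=\frac12$, $\sigma=x_1$ and $\bar x=(\frac12,0)$.

Run the PI of [4] from (8), with $\Omega_0=\bar\Omega$ and the maximal levels $c_i=\min_{\partial\Omega_i}V^{\mu_i}$. By induction, every iterate equals $\mu^*$ near the origin and has a smooth value function, as in Lemma 2. Since $0\le E^{\mu_i}\le\eta$, the levels satisfy $c_0\ge c$ and $c_i\ge c_{i-1}-\eta$. If $N\eta\le\frac38$, the point $\bar x$ therefore remains in $\Omega_N$. Its error after $N$ iterations is at least $(1-\varepsilon)\eta$.

For LQR on the whole space, one initial policy serves for all $N$.

**Theorem 2.** *Let $f(x)=Ax$ and $g(x)=B$, with $(A,B)$ stabilizable and $0<\operatorname{rank}B<n$. Let $Q$ be a positive definite quadratic form. For each $\kappa>1$, there is a smooth policy $\mu_0$, admissible on $\mathbb R^n$, such that every $0$-safe sequence from $\mu_0$ with all $\Omega_i=\mathbb R^n$ satisfies*
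$$
\sup_{x\ne0}\frac{V^{\mu_N}(x)}{V^*(x)}=\kappa\qquad\text{for every }N\ge0 .
$$

*Proof.* Choose $z\ne0$ with $z^TB=0$. Stabilizability gives $z^TA\ne0$. Thus Assumption 2 holds with $\sigma=z^Tx$, and $c$ large, at every point where $z^TAx\ne0$.

We choose levels $m_0=0$ and $m_l>2m_{l-1}$ recursively. Pick such a point $\bar x_l$ in the shell
$$\mathcal N_l=\{m_l<V^*<(1+1/l)m_l\}.$$
Apply the construction of Section 4.1 there, with
$$N=l,\qquad \varepsilon=1/(l+1),\qquad \eta=\eta_l:=(\kappa-1)(m_l-m_{l-1}).$$
Denote the resulting policy, layer and scale by $\mu^{(l)}$, $\mathcal L_l$ and $h_l$. The ratio $h_l/\eta_l$ depends only on $l$ and tends to zero. Take $m_l$ so large that $(\kappa-1)m_{l-1}\le h_l$. Then $m_{l-1}/m_l\to0$.

Let $\mu_0=\mu^{(l)}$ on $\mathcal N_l$ and $\mu_0=\mu^*$ elsewhere. This policy is smooth. By the proof of Lemma 2, a trajectory meets each layer at most once, in decreasing order of $l$, so $\mu_0$ is admissible. If the first layer met is $\mathcal L_l$, then $V^*(x)>m_l$ and
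$$E^{\mu_0}(x)\le\eta_1+\dots+\eta_l=(\kappa-1)m_l.$$
Therefore $V^{\mu_N}\le V^{\mu_0}\le\kappa V^*$. The same decomposition gives
$$
V^{\mu^{(l)}}\le V^{\mu_0}\le V^{\mu^{(l)}}+h_l\quad\text{on }\mathcal L_l. \tag{14}
$$

For $l>N$, extend the sequence to $l$ updates by repeating $\mu_N$. It remains $0$-safe. Now replace its first member by $\mu^{(l)}$. By (3), (14) and (T3), the new sequence satisfies (11) in $\mathcal L_l$. Lemma 4 yields
$$
\frac{V^{\mu_N}(\bar x_l)}{V^*(\bar x_l)}\ge1+\Bigl(\frac{l}{l+1}\Bigr)^2\frac{\eta_l}{m_l}.
$$
The right side tends to $\kappa$ as $l\to\infty$. ∎

## 6. Conclusions

Under Assumptions 1 and 2, the sublevel invariance and monotonicity established in [4] are incompatible with a convergence rate that depends only on the problem and the initial value error. This holds for every update rule on nested regions that retain the affected states. For the LQR problems of Theorem 2, the same guarantees on $\mathbb R^n$ can keep the worst cost ratio fixed forever.

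Two questions remain open. The relative tolerance needed to halve the error in $N$ updates lies between the orders $1/(N^2\ln 2N)$ and $1/N$, and we have not determined it. The construction also does not cover fully actuated systems of dimension at least two, for which Assumption 2 fails.
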